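# An Approximation Scheme for Adaptive Feature Acquisition in Naive Bayes Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to choose which features of an instance to measure, one at a time and each at most once, before classifying it. The features are independent given the class, and measurements are subject to fees and a hard budget. For $K$ classes and input length $N$, we give a deterministic algorithm that runs in time $F(K,\varepsilon)\operatorname{poly}(N)$. It returns a policy that never exceeds the budget and whose expected cost is within $\varepsilon$ of the optimal adaptive policy. No assumption is made on the noise, the likelihood ratios or the costs. The main step shows that, for any monotone measurement cost, a number of non-adaptive rounds depending only on $K$ and $\varepsilon$ is almost as good as full adaptivity. Unless $\mathsf P=\mathsf{NP}$, the running time cannot be polynomial in $1/\varepsilon$, even for two classes, and it cannot be polynomial in $K$.

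## 1. Introduction

Sequential classification is one of the oldest problems in statistics and pattern recognition [6, 10, 22]. An instance has an unknown class $Y$ and $D$ features, whose values stay hidden until they are measured. A policy measures one feature at a time, uses what it has seen to choose the next, and eventually stops and predicts. A physician ordering tests faces this problem, as does a platform that asks crowd workers for labels. Repeating a measurement returns the same answer, so good features get used up.

The basic model for this task is naive Bayes, in which the features are independent given $Y$. The optimal policy solves a dynamic program whose state includes the set of measured features, and this takes exponential time. Krause and Guestrin [17] gave efficient optimal policies for chain models, and showed that in naive Bayes models even evaluating the value of information is $\#\mathsf P$-hard. The known general guarantees concern greedy rules. They enlarge the measurement cost or lose factors that depend on the noise [4, 5, 13]. To our knowledge, it has remained open whether a polynomial-time algorithm can come arbitrarily close to the optimal policy, even for two classes and unit costs.

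The main difficulty comes from weak features. A policy may take an unbounded number of small steps, moving the posterior back and forth and changing its plans after each one. Suppose we cut the run into blocks that each carry information $\eta$, and ignore the outcomes inside a block. The posterior moves by about $\sqrt\eta$ in each of about $1/\eta$ blocks, so the direct error bound gets worse as the blocks get smaller.

In this paper, we answer the question affirmatively for every fixed number of classes. Our contributions are the following.

- **Structure.** We prove that $(K/\varepsilon)^{O(K^2)}$ rounds of non-adaptive measurements come within $\varepsilon$ of full adaptivity (Theorem 1). This holds for every downward-closed constraint and every bounded monotone cost. After smoothing the value functions, the error per block falls to $\eta^{1+1/(K+1)}$, which is small enough to sum.
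- **Computation.** We give an efficient polynomial-time approximation scheme with additive error $\varepsilon$, for arbitrary fees, a hard budget and any bounded loss (Theorem 2). We also show that polynomial dependence on either $1/\varepsilon$ or $K$ would imply $\mathsf P=\mathsf{NP}$ (Theorem 3).
- **Statistics.** When the model is unknown, the same algorithm learns a near-optimal budgeted policy from a sample whose size is logarithmic in $D$ (Proposition 3).

**Notations.** Let $[n]=\{1,\dots,n\}$, and let $\Delta$ be the probability simplex in $\mathbb R^K$. For vectors, $|w|$ is the $\ell_1$ norm, and $w\circ u$ and $w/u$ are taken coordinatewise. For numbers $c_i$ and a set $S$, write $c(S)=\sum_{i\in S}c_i$. A function on $\mathbb R_+^K$ is *homogeneous* if $f(tw)=tf(w)$ for $t\ge0$, and we put $\|f\|=\sup_\Delta|f|$. For $\alpha\in\Delta$, let $w^\alpha=\prod_yw_y^{\alpha_y}$, with $0^0=1$.

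### Related work

**Adaptive acquisition.** Chernoff's theory [6] is asymptotic and lets each experiment be repeated with fresh noise. Without repetition, dynamic programming is efficient when only a constant number of features may be measured [14]. Golovin, Krause and Ray [13] and Chen, Hassani and Krause [5] bound the cost of greedy policies by multiples of an optimal cost. Their factors grow with the noise model or the target accuracy. Chen et al. [4] analyze greedy maximization of mutual information under a separability condition. These results allow many classes. For a fixed number of classes, we obtain arbitrarily small excess loss with no increase in the budget.

**Non-adaptive selection.** Sensor selection for hypothesis testing usually optimizes a divergence or an approximately submodular objective [2, 3]. For two equiprobable classes, evaluating a fixed set amounts to computing the total variation distance between product distributions. Feng, Liu and Liu [9] give a deterministic approximation scheme for that distance.

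**Stochastic optimization.** Replacing a policy by a small tree of blocks, and then matching additive summaries of the blocks, is the method of Bhalgat, Goel and Khanna [1]. Fu, Li and Xu [11] extend it to dynamic programs whose state is nondecreasing and takes constantly many values. Segev and Singla [20] obtain efficient schemes for related problems. We follow this outline, but a posterior meets neither condition of [11], so the block structure needs a different proof. Our proof uses two known ideas. One is the smoothing of value functions, which Krylov [18] used for piecewise constant controls of diffusions. The other is comparison with a random path of the adaptive policy, as in [15]. We combine them with a monotone potential that controls the exhaustion of features. For bounded adaptivity with submodular objectives, see [12].

## 2. Background

The class $Y\in[K]$ has prior $\pi\in\Delta$. The features $X_1,\dots,X_D$ have finite alphabets and are independent given $Y$. For $R\subseteq[D]$, let $P_R(x)\in[0,1]^K$ be the vector with entries $\mathbb P(X_R=x\mid Y=y)$.

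**Definition 1 (Measurement operator).** For a homogeneous function $f$, let
$$T_Rf(w)=\sum_x f\big(w\circ P_R(x)\big).$$

For $w\in\Delta$, this is the expected value of $f$ at the posterior obtained by measuring $R$ under the prior $w$. The operator is linear and order preserving, and $\|T_Rf\|\le\|f\|$. We write $T_i$ and $P_i$ when $R=\{i\}$.

**Definition 2 (Risk functions).** Let $\mathcal F$ consist of the functions $f(w)=\inf_{u\in U}\langle w,u\rangle$, where $U\subseteq[0,1]^K$ is nonempty.

Each $f\in\mathcal F$ is homogeneous, nondecreasing and $1$-Lipschitz in $\ell_1$, and $0\le f(w)\le|w|$. The class is closed under minima. It is also closed under $T_R$: the function $T_Rf$ is generated by the vectors $\sum_xP_R(x)\circ u(x)$ with $u(x)\in U$.

The *Hellinger transform* of $R$ is $H_R(\alpha)=\sum_xP_R(x)^\alpha\in[0,1]$; see [21]. Conditional independence gives
$$H_R(\alpha)=\prod_{i\in R}H_i(\alpha),\qquad T_R\,w^\alpha=H_R(\alpha)\,w^\alpha.\tag{1}$$

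## 3. Formulation

We use the cost model of [17]. Feature $i$ has a fee $c_i\ge0$ and a weight $b_i\ge0$, and there is a budget $B\ge0$. Each of finitely many actions $a$ has a loss vector $\ell_a\in[0,1]^K$. A policy adaptively measures a set $S$ and then takes an action $a$. The problem is
$$\mathrm{OPT}=\min\ \mathbb E\big[\ell_a(Y)+c(S)\big]\quad\text{subject to }b(S)\le B\text{ on every run}.\tag{P}$$
All data are rational, and $N$ is their encoding length. Since the loss is arbitrary, $Y$ may also be the hidden component of a mixture of $K$ product distributions.

### 3.1 Acquisition in rounds

Our structural result holds in a more general setting. Let $\mathcal S$ be a nonempty downward-closed family of subsets of $[D]$. For $S\in\mathcal S$, let $g(\cdot,S)\in\mathcal F$ be the cost of stopping after measuring $S$, as a function of the posterior. Assume that $g$ is nondecreasing in $S$. Call $R$ *admissible at $S$* if $R\cap S=\emptyset$ and $S\cup R\in\mathcal S$.

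The optimal cost $V$, and the optimal cost $V_k$ with $k$ rounds, satisfy
$$V(\cdot,S)=\min\Big\{g(\cdot,S),\ \min_iT_iV(\cdot,S\cup\{i\})\Big\},$$
$$V_0=g,\qquad V_k(\cdot,S)=\min_RT_RV_{k-1}(\cdot,S\cup R).\tag{2}$$
The minima are pointwise and range over admissible sets, including $R=\emptyset$. All these functions belong to $\mathcal F$. By induction, $V_k(\cdot,S)$ is nondecreasing in $S$ and nonincreasing in $k$.

**Theorem 1 (Few rounds suffice).** For $K\ge2$ and $\varepsilon\in(0,1/2]$, there is a computable $k=(K/\varepsilon)^{O(K^2)}$ such that, on every instance,
$$V_k(w,S)\le V(w,S)+\varepsilon\qquad\text{for all }w\in\Delta,\ S\in\mathcal S.$$

The proof, in Appendix A, cuts an optimal run into blocks. A block ends before it gathers information $\eta$. It also ends before it raises the potential $\int_{[0,1]^K}V_{k-1}(\xi,S)\,d\xi$ by more than $\eta$, where $k$ rounds remain. The second rule ensures that all sets the block might use leave nearly the same future, whatever the posterior turns out to be. The potential is monotone and bounded, so this rule adds few blocks.

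**Example 1 (The number of rounds must grow).** Take two equiprobable classes, the $0$–$1$ loss and no budget. Each feature has fee $s/4$. It reveals $Y$ with probability $1-e^{-s}$ and is blank otherwise. The cost of measuring until $Y$ is revealed tends to $1/4$ as $s\to0$ and $sD\to\infty$.

Suppose a $k$-round policy has paid $t_j/4$ after round $j$ on the all-blank branch, with $t_0=0$. Its cost exceeds $1/4$ by at least
$$\frac14\sum_{j=1}^k\int_{t_{j-1}}^{t_j}\big(e^{-t_{j-1}}-e^{-t}\big)\,dt+\frac14e^{-t_k}\ \ge\ \frac1{8ek}.$$
If $t_k<1$, the last term gives this bound. Otherwise, restrict the integrals to $[0,1]$ and apply Cauchy–Schwarz. Thus (P) can require $\Omega(1/\varepsilon)$ rounds, and non-adaptive selection can lose a constant. ♣

## 4. Algorithm

Theorem 1 leaves exponentially many choices in each round. We first describe a set of features by a few additive quantities, and then search over these descriptions.

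### 4.1 Summarizing a set of features

**Proposition 1 (Finite dictionary).** Given $K$ and $\delta>0$, one can compute a finite set $\mathcal N$ of rational linear combinations of monomials $w^\alpha$, with rational $\alpha\in\Delta$, such that every $f\in\mathcal F$ is within $\delta$ of a member of $\mathcal N$.

Let $\mathcal A$ be the set of exponents used, and let $W\ge1$ bound the $\ell_1$ norms of the coefficient vectors. If $|H_R(\alpha)-H_{R'}(\alpha)|\le\delta/W$ for all $\alpha\in\mathcal A$, then
$$\|T_Rf-T_{R'}f\|\le3\delta\qquad\text{for all }f\in\mathcal F.$$

This is a finite form of the classical fact that the Hellinger transform determines an experiment [21]. By (1), the quantities $-\ln H_R(\alpha)$ are additive over features.

### 4.2 Assigning features to a tree

A *plan* on a rooted tree $\mathcal T$ assigns a set $R_v\subseteq[D]$ to each node $v$, so that the sets on each root-to-leaf path are disjoint. Let $S_v$ be their union along the path from the root to $v$. The plan is *feasible* if $b(S_v)\le B$ for every $v$.

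**Proposition 2 (Matching a plan).** Let $\gamma\in(0,1]$ be rational, and let $L\ge1$ be an integer multiple of $\gamma$. Give each feature a rational vector $z_i\in[0,L]^J$, and put $\bar z_j(R)=\min\{L,\sum_{i\in R}z_{ij}\}$. One can compute a list of feasible plans on $\mathcal T$ with the following property. For every feasible plan $(R_v)$, some listed plan $(R'_v)$ satisfies
$$|\bar z_j(R'_v)-\bar z_j(R_v)|\le4\gamma\qquad\text{for all }v\in\mathcal T,\ j\in J.$$
The running time is a computable function of $(|\mathcal T|,|J|,L,\gamma)$ times a fixed polynomial in the input length.

### 4.3 The approximation scheme

To put (P) in the setting of Section 3.1, let $\Lambda=1/\varepsilon$ and
$$\mathcal S=\{S:b(S)\le B,\ c(S)\le\Lambda\},\qquad g(w,S)=\frac{\min_a\langle w,\ell_a\rangle+c(S)|w|}{\Lambda+2}.\tag{3}$$
This formula gives a member of $\mathcal F$ whenever $c(S)\le\Lambda+1$. The *value functions* of a plan are
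$$f_v=T_{R_v}g(\cdot,S_v)\ \text{ at a leaf},\qquad f_v=T_{R_v}\min_{u\text{ child of }v}f_u\ \text{ otherwise}.\tag{4}$$

**Algorithm 1.**

1. Put $\varepsilon_1=\varepsilon/(\Lambda+2)$. Take $k$ from Theorem 1 with accuracy $\varepsilon_1$, and put $\delta=\varepsilon_1/(k2^k)$.
2. Compute $\mathcal N,\mathcal A,W$ by Proposition 1. Let $\mathcal T$ be the complete $|\mathcal N|$-ary tree with $k$ levels.
3. Put $\gamma=\delta/(8\max\{W,k\})$. Choose a multiple $L$ of $\gamma$ with $L\ge\max\{\Lambda+2,\ln(1/\gamma)\}$.
4. Let $J=\mathcal A\cup\{0\}$ and $z_{i0}=\min\{L,c_i\}$. Let $z_{i\alpha}\in[0,L]$ be a rational within $\gamma/D$ of $\min\{L,-\ln H_i(\alpha)\}$.
5. List plans by Proposition 2. Discard those having a leaf with $c(S_v)>\Lambda+1$.
6. Compute approximations $\hat f_v$ of (4), as described in Appendix B. Keep the plan with the smallest $\hat f_{\rm root}(\pi)$.

The policy starts at the root. At node $v$, it measures $R_v$ and moves to the child $u$ that minimizes $\hat f_u$ at the current posterior. After measuring at a leaf, it takes the Bayes action.

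**Theorem 2 (Approximation scheme).** There is a computable function $F$ and a deterministic algorithm with running time $F(K,\varepsilon)N^{O(1)}$ that estimates $\mathrm{OPT}$ within $\varepsilon$ and returns a policy of expected cost at most $\mathrm{OPT}+\varepsilon$. The policy respects the budget on every run. It uses $(K/\varepsilon)^{O(K^2)}$ rounds and can be executed within the same time bound.

**Remark 1 (Accuracy and minimum budget).** Consider the $0$–$1$ loss without fees. The optimal accuracy is at least $1/K$, so Theorem 2 also gives a multiplicative approximation scheme for accuracy.

For integer weights and an attainable target error $e_0$, bisection finds a budget $B$ whose estimated error is at most $e_0+\varepsilon$, while either $B=0$ or the estimate for $B-1$ is larger than $e_0+\varepsilon$. The resulting policy has error at most $e_0+3\varepsilon$. Its worst-case weight is no larger than that of any policy with error at most $e_0$. ♣

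### 4.4 Limits on the running time

**Theorem 3 (Hardness).** Consider (P) with the $0$–$1$ loss, unit weights and no fees.

(I) For some constant $\kappa>0$, estimating $\mathrm{OPT}$ within $N^{-\kappa}$ is NP-hard, even if $K=2$ and all likelihood ratios lie in $[1/2,3]$.

(II) If $K$ is part of the input, it is NP-hard to distinguish $\mathrm{OPT}=0$ from $\mathrm{OPT}\ge1/3$.

Part (I) encodes vertex cover in the interaction between pairs of rare outcomes. Part (II) is the usual reduction from maximum coverage [8], used for information gain in [16].

## 5. Statistical Properties

Suppose now that the model is estimated from $n$ independent labeled examples with all features observed.

**Proposition 3 (Learning a policy).** Suppose that there are no fees, that each alphabet has at most $q$ symbols, and that the budget permits at most $d\ge1$ measurements. Apply Theorem 2 to the empirical prior and the empirical class-conditional marginals. With probability at least $1-\beta$, the returned policy has true expected loss at most
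$$\mathrm{OPT}+\varepsilon+2\sqrt{\frac{Kd\,\big(q\ln(n+1)+\ln(2DK/\beta)\big)}{n}}.$$

Thus $\widetilde O\big(Kd(q+\log D)/\varepsilon^2\big)$ examples suffice for excess loss $O(\varepsilon)$.

## 6. Conclusion

For a fixed number of classes, adaptive feature acquisition under naive Bayes has an efficient approximation scheme, and it has no fully polynomial one unless $\mathsf P=\mathsf{NP}$. The function $F$ is very large, so Algorithm 1 is not meant for direct use. Our guarantee for (P) is additive, and we do not obtain a relative approximation when $\mathrm{OPT}$ tends to zero. It would also be useful to know whether $\operatorname{poly}(K/\varepsilon)$ rounds suffice under a hard budget.

# Supplementary Material

## Appendix A. Proofs of Technical Results in Section 3

Throughout this appendix, $C$ denotes a positive quantity of size at most $(K/\varepsilon)^{O(K)}$. It may change between occurrences, and it does not depend on the instance. Let
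$$\Omega=\{w\in\Delta:\min_yw_y\ge\varepsilon\}.$$

**Information.** Let $\mu_i(x)=|P_i(x)|/K$ and $r_i(x)=P_i(x)/\mu_i(x)$, omitting outcomes with $\mu_i(x)=0$. The coordinates of $r_i(x)$ lie in $[0,K]$ and average to $1$. Moreover, $\sum_x\mu_i(x)=1$ and $\sum_x\mu_i(x)r_i(x)=\mathbf 1$. Define
$$h_i=\sum_x\mu_i(x)\,\|r_i(x)-\mathbf 1\|_\infty^2.$$

**Smoothing.** Fix a smooth probability density $\rho_0$ on $\mathbb R$ supported in $[0,1]$. Put
$$\rho(\xi)=\prod_y\varepsilon^{-1}\rho_0\big((1-\xi_y)/\varepsilon\big),\qquad Mf(w)=\int f(w\circ\xi)\rho(\xi)\,d\xi.$$
The operator $M$ preserves order and homogeneity, and it commutes with every $T_R$. For $f\in\mathcal F$, we have $f-\varepsilon\le Mf\le f$ on $\Delta$. Applying $M$ to (2) gives
$$MV_k(\cdot,S)\le T_RMV_{k-1}(\cdot,S\cup R)\qquad\text{for every admissible }R.\tag{5}$$

**Lemma 1.**

(I) Let $w'$ be the posterior after measuring feature $i$ under the prior $w\in\Delta$. Then $\mathbb E\|w'-w\|_2^2\le Ch_i$. If $w\in\Omega$, then also $\mathbb E\|w'-w\|_2^2\ge h_i/C$.

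(II) For $f\in\mathcal F$, the function $T_iMf-Mf$ is $Ch_i$-Lipschitz on $\Delta$.

(III) Let $f,f'\in\mathcal F$ satisfy $\int_{[0,1]^K}|f'-f|\le\eta$, and put $G=Mf'-Mf$. For $w\in\Omega$ and $u\in\Delta$,
$$|G(u)-G(w)|\le C\eta\,|u-w|+C\eta^{1/(K+1)}|u-w|^2.$$

*Proof.* (I) Write $r=r_i(x)$ and $s=\|r-\mathbf 1\|_\infty$. The outcome $x$ has probability $\mu_i(x)\langle w,r\rangle\le K\mu_i(x)$, and
$$w'_y-w_y=\frac{w_y\,(r_y-\langle w,r\rangle)}{\langle w,r\rangle}.$$
Both $1$ and $\langle w,r\rangle$ lie between the smallest and largest coordinates of $r$. Hence $\max_y|r_y-\langle w,r\rangle|\in[s/2,2s]$.

If $s\le1/2$, then $\langle w,r\rangle\ge1/2$ and $|w'-w|\le4s$. If $s>1/2$, the bound $|w'-w|\le 4s$ is trivial. This proves the upper bound. For $w\in\Omega$, we have $\langle w,r\rangle\|w'-w\|_2^2\ge\varepsilon^2s^2/(4K)$, which proves the lower bound.

(II) Let $\rho_r$ be the law of $r\circ\xi$ for $\xi\sim\rho$. By homogeneity,
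$$(T_iMf-Mf)(w)=\int f(w\circ\xi)\,d\nu(\xi),\qquad\nu=\sum_x\mu_i(x)\big(\rho_{r_i(x)}-\rho_{\mathbf 1}\big).$$
These measures are supported in $[0,K]^K$. For $\|r-\mathbf 1\|_\infty\le1/2$, the density of $\rho_r$ is $\rho(\xi/r)/\prod_yr_y$. Its first two derivatives in $r$ are bounded by $C$. Let $\dot\rho_y$ be its derivative in $r_y$ at $r=\mathbf 1$. Taylor's theorem gives
$$\Big\|\rho_r-\rho_{\mathbf 1}-\sum_y(r_y-1)\dot\rho_y\Big\|_{\rm TV}\le C\|r-\mathbf 1\|_\infty^2.$$
This also holds for all other $r\in[0,K]^K$, because the left side is at most $C$.

The linear terms cancel when averaged under $\mu_i$, so $\|\nu\|_{\rm TV}\le Ch_i$. The claim follows because $w\mapsto f(w\circ\xi)$ is $K$-Lipschitz.

(III) Suppose first that $|u-w|\le\varepsilon/2$. The segment from $w$ to $u$ lies in $[\varepsilon/2,1]^K$. On this box,
$$G(u)=\int_{[0,1]^K}(f'-f)(\xi)\,\frac{\rho(\xi/u)}{\prod_yu_y}\,d\xi.$$
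The gradient of the kernel in $u$ is bounded by $C$, so $G$ is $C\eta$-Lipschitz on the box.

Now suppose that $|u-w|>\varepsilon/2$. Let $s$ be the maximum of $|f'-f|$ on $[0,1]^K$. Since $f'-f$ is $2$-Lipschitz, its absolute value is at least $s/2$ on a subcube of side $s/(4K)$. Thus $s\le C\eta^{1/(K+1)}$, and
$$|G(u)-G(w)|\le2s\le C\eta^{1/(K+1)}|u-w|^2.\qquad\square$$

Define the potential
$$\Gamma_k(S)=\int_{[0,1]^K}V_k(\xi,S)\,d\xi\in[0,K].$$
It is nondecreasing in $S$ and nonincreasing in $k$. Fix $\eta\in(0,1]$. Call a set $R$ that is admissible at $S$ *light for $(k,S)$* if
$$h(R)\le\eta\qquad\text{and}\qquad\Gamma_{k-1}(S\cup R)-\Gamma_{k-1}(S)\le\eta.$$

**Lemma 2 (A light block needs only one round).** Let $w\in\Omega$. Suppose an adaptive procedure starts from $(w,S)$, measures a random set $R$ that is always light for $(k,S)$, and ends at the posterior $w'$. Then
$$MV_k(w,S)\le\mathbb E\,MV_{k-1}(w',S\cup R)+C\eta^{1+1/(K+1)}.$$

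*Proof.* Put
$$\psi=MV_{k-1}(\cdot,S),\qquad A_i=T_i\psi-\psi,\qquad G_R=MV_{k-1}(\cdot,S\cup R)-\psi.$$
Let $i_1,i_2,\dots$ be the measured features, and let $w=w_0,w_1,\dots$ be the successive posteriors. The posteriors form a martingale. Lemma 1(I) and Doob's inequality give
$$\mathbb E\max_t|w_t-w|^2\le C\eta.\tag{6}$$

Summing conditional increments gives
$$\mathbb E\psi(w')=\psi(w)+\mathbb E\sum_tA_{i_t}(w_{t-1}).$$
By Lemma 1(II) and (6), replacing each $w_{t-1}$ by $w$ changes the right side by at most $C\eta^{3/2}$.

Since $V_{k-1}$ is monotone in the set and $R$ is light, Lemma 1(III) applies to every realization of $G_R$. Together with (6), it gives
$$\mathbb E|G_R(w')-G_R(w)|\le C\eta^{3/2}+C\eta^{1+1/(K+1)}.$$
Define $Q(R)=\psi(w)+G_R(w)+\sum_{i\in R}A_i(w)$. We have shown that
$$\big|\mathbb E\,MV_{k-1}(w',S\cup R)-\mathbb E\,Q(R)\big|\le C\eta^{1+1/(K+1)}.\tag{7}$$

The quantity $Q(R)$ depends only on the set $R$. Apply (7) to the procedure that measures a fixed light set $R_0$, and use (5). This gives
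$$MV_k(w,S)\le Q(R_0)+C\eta^{1+1/(K+1)}.$$
Average over $R_0$ with the law of $R$, and then apply (7) to the original procedure. $\square$

*Proof of Theorem 1.* We use induction on the number of classes. With one class, every $T_i$ is the identity, so $V=g=V_0$ by monotonicity. Suppose that $k'$ rounds give error at most $e'$ on every instance with $K-1$ classes. We show that $k'+(K/\varepsilon)^{O(K^2)}$ rounds give error at most $e'+4\varepsilon$ with $K$ classes. Replacing $\varepsilon$ by $\varepsilon/(4K)$ then proves the theorem.

**Priors outside $\Omega$.** Suppose that $w_y<\varepsilon$, and let $w^-$ be $w$ with this coordinate set to zero. For $k\ge k'$, the Lipschitz bound, the induction hypothesis, homogeneity and monotonicity give
$$V_k(w,S)\le V_k(w^-,S)+\varepsilon\le V(w^-,S)+e'+\varepsilon\le V(w,S)+e'+\varepsilon.\tag{8}$$

**Cutting an optimal run into phases.** Let $w\in\Omega$. Follow a deterministic optimal policy from $(w,S)$. Let $\tau$ be the first time at which the policy stops or its posterior leaves $\Omega$. Start a counter at $k_0=k'+2n$, where $n$ is chosen below.

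A phase that starts with counter $k$ and measured set $S'$ has two parts.

1. Follow the policy as long as $\tau$ has not occurred and the next measurement keeps the set measured in this phase light for $(k,S')$. This is a stopping rule, because the next feature is known before it is measured.
2. If $\tau$ has not occurred, make the policy's next measurement. In this case, call the phase *complete*.

The counter then decreases by two. We continue until $\tau$ occurs or $n$ phases have ended.

Every phase starts in $\Omega$. Apply Lemma 2 to its first part and (5) to its second part, taking $R=\emptyset$ if there is no second measurement. Evaluate $MV_k$ at the current posterior, set and counter. In each phase, this quantity decreases in conditional expectation by at most $C\eta^{1+1/(K+1)}$.

**Counting phases.** Every measurement up to time $\tau$ is made from a posterior in $\Omega$. The squared increments of the posterior have expected sum at most $1$. By Lemma 1(I), the expected sum of $h_i$ over these measurements is therefore at most $C$.

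A complete phase either has $\sum h_i>\eta$ or raises $\Gamma_{k-1}$ by more than $\eta$. The increases of the potential total at most $K$ on every run, since the set grows and the counter decreases. At most one phase is incomplete. Hence the expected number of phases is at most $C/\eta$.

The accumulated error is thus at most $C\eta^{1/(K+1)}$. Choose $\eta=(\varepsilon/C)^{K+1}$ to make it at most $\varepsilon$. Then choose $n=\lceil C/(\eta\varepsilon)\rceil=(K/\varepsilon)^{O(K^2)}$. By Markov's inequality, the process ends before $\tau$ with probability at most $\varepsilon$.

**Comparing the final values.** Let $\bar w,\bar S,\bar k$ be the final posterior, set and counter, so that $\bar k\ge k'$. We have
$$V_{k_0}(w,S)\le MV_{k_0}(w,S)+\varepsilon\le\mathbb E\,V_{\bar k}(\bar w,\bar S)+2\varepsilon.$$
If the policy has stopped, then $V_{\bar k}\le g=V$ at the final state. If $\bar w\notin\Omega$, then (8) applies. The remaining event has probability at most $\varepsilon$, and on it $V_{\bar k}-V\le1$.

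Finally, $V$ is a martingale along an optimal run, so $\mathbb E\,V(\bar w,\bar S)=V(w,S)$. Therefore $V_{k_0}(w,S)\le V(w,S)+e'+4\varepsilon$. $\square$

## Appendix B. Proofs of Technical Results in Section 4

*Proof of Proposition 1.* We first show that the monomials with rational exponents span a dense subspace of $C(\Delta)$. By the Hahn–Banach and Riesz theorems, it suffices to show that a finite signed measure $\nu$ annihilating all of them is zero.

For nonempty $I\subseteq[K]$, let $\Delta_I$ be the set of points of $\Delta$ with support exactly $I$. We prove that $\nu$ vanishes on $\Delta_I$ by downward induction on $|I|$. For $\alpha\in\Delta_I$, the monomial $w^\alpha$ is zero unless the support of $w$ contains $I$. The induction hypothesis therefore gives $\int_{\Delta_I}w^\alpha\,d\nu=0$, first for rational $\alpha\in\Delta_I$ and then for all of them by continuity.

If $|I|=1$, we are done. Otherwise, fix $y_0\in I$ and use the coordinates $t_y=\ln(w_y/w_{y_0})$ on $\Delta_I$. Then
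$$w^\alpha=w_{y_0}\exp\Big(\sum_{y\in I\setminus\{y_0\}}\alpha_yt_y\Big).$$
So the two-sided Laplace transform of $w_{y_0}\nu|_{\Delta_I}$ converges absolutely and vanishes on a nonempty open set. By uniqueness of Laplace transforms, this measure is zero. Density follows.

Rounding the set $U$ in Definition 2 to a grid gives an explicit finite $\delta/2$-net of $\mathcal F$. For each member of this net, enumerate rational combinations of monomials until one is certified to be within $\delta/2$. Uniform distances can be computed to any precision on a sufficiently fine grid, and the search terminates by density. This produces $\mathcal N$.

For the last claim, take $q\in\mathcal N$ with $\|f-q\|\le\delta$. By (1) and $\|w^\alpha\|\le1$, we have $\|T_Rq-T_{R'}q\|\le\delta$. Both operators are contractions, so the total error is at most $3\delta$. $\square$

*Proof of Proposition 2.* A *pattern* is a possibly empty antichain of $\mathcal T$. A plan is the same as an assignment of a pattern to every feature. Put
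$$n=|\mathcal T||J|,\qquad\tau=\frac{\gamma}{3n},\qquad s=\Big\lceil\frac{2Ln}{\tau}\Big\rceil.$$
The *type* of feature $i$ is the cell containing $z_i$ in a grid of side $\gamma/s$. In each type, call the $s+\lceil2Lns/\gamma\rceil$ features with smallest weights $b_i$ *candidates*. If the type has fewer features, all are candidates.

**The list.** Enumerate a set $Z$ of at most $s$ candidates, a pattern for each member of $Z$, and targets $t_{vj}\in\gamma\mathbb Z\cap[0,L]$. The number of choices does not depend on $D$.

Let $z'_{ij}=z_{ij}$ for $i\in Z$, and $z'_{ij}=\min\{z_{ij},\tau\}$ otherwise. Introduce variables $x_{i\theta}\ge0$ indexed by features and patterns, with $\sum_\theta x_{i\theta}=1$. Fix them to the enumerated patterns for $i\in Z$. With $y_{iv}=\sum_{\theta\ni v}x_{i\theta}$, impose
$$\begin{aligned}
\sum_iz'_{ij}y_{iv}&\ge t_{vj}-2\gamma&&\text{for all }v,j,\\
\sum_iz_{ij}y_{iv}&\le t_{vj}+2\gamma&&\text{whenever }t_{vj}<L,\\
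\sum_{v\in\mathcal P}\sum_ib_iy_{iv}&\le B&&\text{for each root-to-leaf path }\mathcal P.
\end{aligned}\tag{9}$$

If this system is feasible, compute a vertex. There are at most $3n$ constraints in (9). Counting nonzero variables, as in [19], shows that at most $3n$ features are split between patterns. Give these features the empty pattern, and add the resulting plan to the list.

This rounding preserves the budgets and the upper bounds. Each sum in the first line of (9) falls by at most $3n\tau=\gamma$. The listed plan therefore satisfies
$$t_{vj}-3\gamma\le\bar z_j(R'_v)\le t_{vj}+2\gamma.\tag{10}$$

**Some choice succeeds.** Fix a feasible plan $(R_v)$. Let $t_{vj}$ be $\bar z_j(R_v)$ rounded down to a multiple of $\gamma$. If $t_{vj}<L$, put $E_{vj}=R_v$. Otherwise, let $E_{vj}$ be a minimal subset of $R_v$ whose $j$-th sum is at least $L$. In both cases, this sum lies in $[t_{vj},2L]$. Define
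$$\omega_i=\sum_{(v,j):\,i\in E_{vj}}z_{ij},\qquad\text{so that}\qquad\sum_i\omega_i\le2Ln.$$
Call $i$ *heavy* if $\omega_i>\tau$. There are at most $s$ heavy features, and at most $2Lns/\gamma$ features have $\omega_i>\gamma/s$.

Consequently, each heavy feature $i$ that is not a candidate can be paired with a distinct candidate $i'$ of the same type with $\omega_{i'}\le\gamma/s$. Such an $i'$ is not heavy, since $\gamma/s\le\tau$. Give $i'$ the pattern of $i$ in place of its own, and give $i$ the empty pattern. Since $b_{i'}\le b_i$, the plan stays feasible. Let $Z$ consist of the heavy candidates and these replacements.

Replacing heavy features within their types changes each sum by at most $\gamma$. Removing the replacements from their old positions lowers each sum over $E_{vj}$ by at most another $\gamma$. Every non-heavy $i\in E_{vj}$ has $z_{ij}\le\omega_i\le\tau$, so truncation does not affect it.

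The modified plan thus satisfies (9) for this choice of $Z$, patterns and targets. Now (10) gives the bound $4\gamma$. $\square$

*Proof of Theorem 2.* We may assume that $\varepsilon\le1/2$. We show that Algorithm 1 has error $O(\varepsilon)$ with an absolute constant, and then rescale $\varepsilon$.

**Capping the fees.** Stop an optimal policy just before its fees would exceed $\Lambda$. Since $\mathrm{OPT}\le1$, this happens with probability at most $\varepsilon$. It raises the loss by at most $1$ when it happens. For the instance (3), we get
$$(\Lambda+2)V(\pi,\emptyset)\le\mathrm{OPT}+\varepsilon.$$

**A good plan exists on $\mathcal T$.** Give the root a set attaining $V_k(\pi,\emptyset)$ in (2). At a node $v$ with $j\ge1$ levels below it, consider the functions $T_RV_{j-1}(\cdot,S_v\cup R)$ for all admissible $R$. Assign each to a member of $\mathcal N$ within distance $\delta$, and keep one set $R$ from each group. Give these sets to the children of $v$, repeating a set if necessary.

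The minimum of the retained functions is at most $V_j(\cdot,S_v)+2\delta$ on $\Delta$. Induction from the leaves gives $f_v\le T_{R_v}V_j(\cdot,S_v)+2j\delta$ on $\Delta$. By Theorem 1,
$$f_{\rm root}(\pi)\le V(\pi,\emptyset)+\varepsilon_1+2k\delta.$$

**A good plan is listed.** Let $(R'_v)$ be the match for this plan given by Proposition 2. For every $R$, rounding and truncation give
$$\big|H_R(\alpha)-e^{-\bar z_\alpha(R)}\big|\le\gamma+e^{-L}\le2\gamma.$$
Hence $|H_{R'_v}(\alpha)-H_{R_v}(\alpha)|\le8\gamma\le\delta/W$ for $\alpha\in\mathcal A$.

Since $c(R_v)\le\Lambda<L-4\gamma$, the fee coordinate is not truncated in either plan. Therefore $|c(S'_v)-c(S_v)|\le4k\gamma\le\delta$, and the listed plan is not discarded. Applying Proposition 1 at each level of (4) gives
$$\|f'_{\rm root}-f_{\rm root}\|\le(3k+1)\delta.$$

**Evaluating a plan.** Work upward from the leaves. At a leaf, put $q=g(\cdot,S_v)$. At any other node, put $q=\min_u\hat f_u$. Choose $\hat q\in\mathcal N$ whose distance to $q$ is within $\delta$ of the minimum. Compute $T_{R_v}\hat q$ by (1), and round its coefficients with total error at most $\delta$. Call the result $\hat f_v$.

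Suppose the children have error at most $e$, with $e=0$ at a leaf. Then $q$ is within $e$ of the corresponding exact function, which lies in $\mathcal F$. Thus $\|\hat q-q\|\le e+2\delta$, and $\|\hat f_v-f_v\|\le2e+3\delta$. All errors are consequently at most $3\cdot2^k\delta$.

The required distances can be computed on a grid that depends only on $K$ and $\varepsilon$, because the exponents are fixed and the coefficients are bounded.

**Selection and execution.** Evaluate the functions $\hat f_v$ to precision $\delta$. Selecting a plan then loses $O(2^k\delta)$, and so does each choice of a child during execution. The total is $O(k2^k\delta)=O(\varepsilon_1)$. Multiplying by $\Lambda+2$ shows that the policy costs at most $\mathrm{OPT}+O(\varepsilon)$.

The number $(\Lambda+2)\hat f_{\rm root}(\pi)$ is within $O(\varepsilon)$ of this cost, so it also estimates $\mathrm{OPT}$. Every listed plan is feasible. All parameters passed to Proposition 2 depend only on $K$ and $\varepsilon$, and the posteriors are rationals of polynomial length. This proves the time bounds. $\square$

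*Proof of Theorem 3(I).* Take a graph on $[D]$ with $m\ge1$ edges, and an integer $d$ with $2\le d\le D$. We encode the question of whether $d-1$ vertices cover all edges. The features are the vertices, the classes are $0$ and $1$, and the budget is $d$. Put
$$\beta=\frac1{50m},\qquad\theta=4\Big(1+\frac{3\beta}2\Big),\qquad\gamma=\frac{\beta}{10^4d^3m^3}.$$
Choose the prior so that $\pi_0/\pi_1=\theta$.

**Construction.** For edge number $e\in[m]$ with endpoints $u<v$, create two *partner sites*. One belongs to $u$ and has value $2(1+e/(4m))$. The other belongs to $v$ and has value $2/(1+e/(4m))$.

Partner values have product $4$. Any other pair of sites, including a site paired with itself, has product at least $4(1+10\beta)$ or at most $4/(1+10\beta)$.

We specify each outcome $x$ of feature $v$ by its class-$0$ probability $Q_v(x)$ and the ratio $r(x)$ of its class-$1$ probability to $Q_v(x)$.

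- Each site of value $s$ that does not belong to $v$ gives one outcome, with probability $\gamma$ and ratio $s$.
- Each site of value $s$ that belongs to $v$ gives two outcomes, each with probability $\gamma/2$. Their ratios are $s(1+\beta)$ and $s(1-\beta)$. Call the first one *upper*.
- One balancing outcome has ratio $1/2$ and probability $2\gamma\sum_{\rm sites}(s-1)$.
- One *neutral* outcome has ratio $1$ and the remaining probability.

The non-neutral outcomes have the same total probability $\zeta\le8m\gamma$ under both classes and for all features. So these are valid distributions, and all ratios lie in $[1/2,3]$.

**The error of a policy.** We may assume that the policy is deterministic, measures exactly $d$ features and takes the Bayes action. Let $Q$ be the class-$0$ probability of a run and $r$ its likelihood ratio. The error is $\pi_1(1-G)$, where
$$G=\sum_{\rm runs}Q\,(r-\theta)_+.$$
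Runs with at most one non-neutral outcome contribute nothing. Runs with at least three contribute at most their class-$1$ probability, which is at most $(d\zeta)^3$.

Let $v_1,\dots,v_d$ be the features on the all-neutral run. Suppose the first non-neutral outcome is $x$, at step $t$. Let $U(t,x)$ be the $d-t$ features measured afterwards if all later outcomes are neutral. Runs with exactly two non-neutral outcomes contribute
$$(1-\zeta)^{d-2}\sum_{t,x}\ \sum_{u\in U(t,x)}\sum_{x'}Q_{v_t}(x)Q_u(x')\big(r(x)r(x')-\theta\big)_+.$$
Terms containing a balancing outcome vanish.

Consider two sites that are not partners, with values $s$ and $s'$. The sign of $r(x)r(x')-\theta$ is the same for all their outcomes. Splitting a site preserves its probability and its mean ratio. Summing over $x'$, then $u$, then $x$ therefore gives $(d-t)\gamma^2(ss'-\theta)_+$. This does not depend on the policy.

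For partner sites, a term is positive only if both outcomes are upper. It then equals $\gamma^2(\beta/2+\beta^2)$. Consequently,
$$G=G_0+G_1\,\chi+R_3,\qquad G_1=(1-\zeta)^{d-2}\gamma^2(\beta/2+\beta^2),\qquad0\le R_3\le(d\zeta)^3.$$
Here $G_0$ is independent of the policy and can be computed in polynomial time. The integer $\chi$ counts pairs of a step $t$ and an edge $\{v_t,u\}$ such that $u\in U(t,x)$, where $x$ is the upper outcome of $v_t$ for that edge.

**The gap.** A counted pair has $t\le d-1$ and $u\notin\{v_1,\dots,v_t\}$. Thus each edge is counted at most once, and only if $v_1,\dots,v_{d-1}$ cover it. Conversely, a policy can count every covered edge: after an upper outcome, it measures the other endpoint if that endpoint is still available. The maximum of $\chi$ is therefore the largest number of edges covered by $d-1$ vertices.

Our choice of $\gamma$ gives $G_1\ge\gamma^2\beta/4$ and $R_3\le G_1/4$. If a cover exists, the maximum of $G$ is at least $G_0+G_1m$. Otherwise, it is at most $G_0+G_1(m-3/4)$. The resulting gap in $\mathrm{OPT}$ is $3\pi_1G_1/4$, which is inverse polynomial in $d$ and $m$. $\square$

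*Proof of Theorem 3(II).* Feige [8] proved that, for every fixed $\eta>0$, it is NP-hard to distinguish set systems in which $d$ sets cover the universe from those in which any $d$ sets cover at most a $1-1/e+\eta$ fraction.

Let $Y$ be uniform on the universe. Feature $i$ reports $Y$ if $Y$ belongs to set $i$, and is blank otherwise. Set the budget to $d$. In the first case, $\mathrm{OPT}=0$.

In the second case, consider the sets that a policy measures on its all-blank run. All elements outside these sets receive the same label, so $\mathrm{OPT}\ge1/e-\eta-1/K$. Take $\eta=1/100$, and duplicate elements so that $K\ge100$. $\square$

## Appendix C. Proof of the Result in Section 5

*Proof of Proposition 3.* Let $\hat p$ be the empirical distribution of $n$ samples from a distribution $p$ on $q$ symbols. The method of types [7, Theorem 11.2.1] gives
$$\mathbb P\big(\mathrm{KL}(\hat p\,\|\,p)>t\big)\le(n+1)^qe^{-nt}.$$
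Put $A=q\ln(n+1)+\ln(2DK/\beta)$, and let $n_y$ be the number of examples of class $y$. If $n_y=0$, choose the estimates for that class arbitrarily.

Apply the bound to the labels, and then to each feature conditionally on the labels. With probability at least $1-\beta$, we have $\mathrm{KL}(\hat\pi\|\pi)\le KA/n$, and every estimated marginal of a class with $n_y>0$ has divergence at most $A/n_y$.

Fix any policy that makes at most $d$ measurements. Compare the joint laws of $Y$ and its transcript under the empirical and true models. By the chain rule, their divergence is at most
$$\frac{KA}{n}+\sum_{y:\,n_y>0}\frac{n_y}{n}\cdot\frac{dA}{n_y}\le\frac{2KdA}{n}.$$
By Pinsker's inequality, its expected losses in the two models differ by at most $\sqrt{KdA/n}$.

Let the returned policy stop on any history that is impossible under the empirical model. Apply the last bound to this policy and to an optimal policy for the true model. Theorem 2 then gives the claim. $\square$
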